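\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\ONE}{\mathtt{1}}
\newcommand{\MAYBE}{\mathtt{?}}
\newcommand{\MANY}{\mathord{*}}
\newcommand{\PLUS}{\mathord{+}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Sbold}{\mathbf{S}}
\newcommand{\Literal}{\mathit{Literal}}
\newcommand{\Triple}{\mathit{Triple}}
\newcommand{\types}{\mathit{types}}
\newcommand{\Cell}{\mathit{Cell}}
\newcommand{\Pair}{\mathit{Pair}}
\newcommand{\Start}{\mathit{Start}}
\newcommand{\Run}{\mathit{Run}}
\newcommand{\TP}{\textsf{TP}}
\newcommand{\PF}{\textsf{PF}}
\newcommand{\PE}{\textsf{PE}}
\newcommand{\step}[1]{\xrightarrow{#1}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}

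\title{Consistency of Relational to RDF Data Exchange\\
with Recursive Shape Constraints Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We revisit \emph{constructive relational to RDF data exchange}, in which full
  tgds with IRI constructors export a database with functional dependencies to a
  graph that must satisfy a deterministic shape schema. The main theorem of
  Boneva, Staworko, and Lozano (2020) states that \emph{consistency} of such
  settings is coNP-complete. We show that this theorem is false as stated. The
  problem is undecidable, already for a fixed source schema with two keys, a
  fixed recursive shape schema with two types, and one unary constructor. We then
  give a short proof of a corrected theorem: consistency is coNP-complete when
  the shape schema is \emph{non-recursive} and the constructors are
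  \emph{injective}. If recursion is kept and source dependencies are forbidden,
  the problem is still PSPACE-hard. The other principal result of that paper,
  polynomial data complexity of certain answers to forward nested regular
  expressions, does hold for recursive schemas (with polynomial-time
  constructors). We derive it from one explicit simulation.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
Relational data is commonly published as RDF by means of mappings written in
languages such as R2RML. The consumer of the graph may expect it to conform to a
schema in ShEx or SHACL. For instance, the mapping rule
\[
  \mathit{Book}(b,x)\Rightarrow
  \mathsf{TBook}(f(b))\land\Triple(f(b),\textsf{:title},x)
\]
turns a book identifier $b$ into an IRI $f(b)$, and the schema may allow a node
of type $\mathsf{TBook}$ only one title. Whether the export always succeeds then
depends on the keys of the source database.

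Boneva, Staworko, and Lozano~\cite{BSL20} formalized this situation as
\emph{constructive relational to RDF data exchange}. They call a setting
\emph{consistent} if every source instance that satisfies its functional
dependencies can be exported to a valid graph. Their main theorem
\cite[Theorem~3]{BSL20} asserts that checking consistency is coNP-complete. The
argument goes through accessible sequences of rules, contentious pairs of rules,
canonical source instances, and a chase of those instances.

The aim of the present paper was to simplify that proof. At full strength this is
impossible, because the upper bound is false. We therefore refute the theorem,
prove a restricted version by a short argument, and simplify the proof of the
tractability result on certain answers. Our contributions are as follows.
\begin{itemize}
\item Consistency of constructive settings is undecidable, even when only the
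  mapping rules vary (Theorem~\ref{thm:undecidable}). This refutes
  \cite[Theorem~3]{BSL20}. It also refutes \cite[Theorem~4]{BSL20}, which asserts
  decidability for a larger class of settings.
\item Consistency is coNP-complete for non-recursive shape schemas and injective
  constructors (Theorem~\ref{thm:conp}). For the upper bound we keep the few
  source facts that cause a conflict and discard the others. No canonical
  instance is built and no functional dependency is chased.
\item With recursive shape schemas, consistency is PSPACE-hard even in the
  absence of source dependencies (Proposition~\ref{prop:pspace}).
\item For all constructive settings, we give short proofs that an instance with a
  solution has a \emph{universal simulation solution} and that a smallest one can
  be constructed. With polynomial-time constructors, certain answers to forward
  nested regular expressions then have polynomial data complexity
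  (Theorems~\ref{thm:universal} and~\ref{thm:nre}). These statements are due
  to~\cite{BSL20}.
\end{itemize}
No result of~\cite{BSL20} is used in our proofs. We rely only on the
undecidability of Post's correspondence problem, the NP-hardness of SAT, and the
PSPACE-hardness of automata intersection.

\paragraph{Organization}
Section~\ref{sec:example} shows on a small example where the argument
of~\cite{BSL20} breaks. Sections~\ref{sec:preliminaries}
and~\ref{sec:data-exchange} fix the framework. Section~\ref{sec:consistency}
treats consistency and Section~\ref{sec:query-answering} treats certain answers.
Earlier work is discussed in Section~\ref{sec:related} and open questions in
Section~\ref{sec:future}. Complete proofs are in the appendix.

\section{Introductory Example}
\label{sec:example}
The source has one relation $R(\underline{c},x,y,z)$, whose key $c$ identifies a
window of three consecutive readings. The target has one type $T$. A node of type
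$T$ has at most one $q$-edge, which leads to a literal, and all its $p$-edges
lead to nodes of type $T$. With the constructor $f(c)=\texttt{"id:}c\texttt{"}$,
the mapping is
\begin{align*}
  \sigma_0:&& R(c,x,x,x)&\Rightarrow T(f(c)),\\
  \sigma_1:&& R(c,x,y,z)\land R(c',y,z,w)&\Rightarrow\Triple(f(c),p,f(c')),\\
  \sigma_2:&& R(c,x,y,z)&\Rightarrow\Triple(f(c),q,x),\\
  \sigma_3:&& R(c,x,y,z)&\Rightarrow\Triple(f(c),q,y).
\end{align*}
The instance $\{R(1,a,a,a),\,R(2,a,a,b),\,R(3,a,b,b)\}$ satisfies the key. The
node $f(1)$ has type $T$, and $p$-edges pass this type to $f(2)$ and then to
$f(3)$. But $f(3)$ has $q$-edges to both $a$ and $b$. So the setting is
inconsistent.

The procedure of \cite[Appendix~A.1]{BSL20} misses this violation. It guesses the
sequence of rules that carries a type to the offending node, and it considers
only \emph{elementary} sequences, in which no rule is repeated. Here these are
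$\sigma_0$ and $\sigma_0\sigma_1$. After either of them, the key forces the first
two readings of the typed window to be equal, so $\sigma_2$ and $\sigma_3$
produce the same edge.

Thus removing a repetition preserves the fact that the type reaches some node,
but it may force two values at that node to coincide. We shall see that
repetitions can carry out arbitrary computations, so no other procedure works
either.

\section{Preliminaries}
\label{sec:preliminaries}
This section and the next recall the framework of~\cite{BSL20}.

\paragraph{Relational databases}
Every value is either a \emph{constant} or a \emph{null}, and has one of two
\emph{kinds}, literal or non-literal. IRIs are the non-literal constants, and
there are infinitely many literal constants. A \emph{relational schema} consists
of relation names and functional dependencies; we underline key attributes. An
\emph{instance} is a finite set of facts over literal constants. It is
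\emph{consistent} if the functional dependencies hold in it. Every subset of a
consistent instance is consistent.

\paragraph{Graphs}
Let $\Tcal$ be a finite set of \emph{types} and $\Literal$ an additional symbol.
We use facts $\Triple(n,p,m)$, read as a $p$-edge from the node $n$ to its
\emph{$p$-successor} $m$, and facts $T(n)$ for a node $n$ and
$T\in\Tcal\cup\{\Literal\}$. The following facts are \emph{ill-kinded}: an edge
leaving a literal, $T(n)$ with $T\in\Tcal$ and $n$ literal, and $\Literal(n)$
with $n$ non-literal. A \emph{typed graph} is a finite set of facts, none of them
ill-kinded. For any set of facts $G$, let $\types_G(n)=\{T\mid T(n)\in G\}$.
(In~\cite{BSL20} every literal node carries the label $\Literal$. Adding these
labels is harmless, as $\Literal$ occurs in no rule body below.)

\paragraph{Shape schemas}
A (deterministic) \emph{shape schema} is a pair $\Sbold=(\Tcal,\delta)$. The
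partial function $\delta$ maps a type $T\in\Tcal$ and a predicate $p$ to an
expression $S^\mu$, with $S\in\Tcal\cup\{\Literal\}$ and
$\mu\in\{\ONE,\MAYBE,\MANY,\PLUS\}$. A typed graph is \emph{valid} if, whenever
$\delta(T,p)=S^\mu$, it satisfies
\begin{align*}
  (\TP)\quad&T(x)\land\Triple(x,p,y)\Rightarrow S(y),\\
  (\PF)\quad&T(x)\land\Triple(x,p,y)\land\Triple(x,p,y')\Rightarrow y=y'
    &&\text{if }\mu\in\{\ONE,\MAYBE\},\\
  (\PE)\quad&T(x)\Rightarrow\exists y.\ \Triple(x,p,y)
    &&\text{if }\mu\in\{\ONE,\PLUS\}.
\end{align*}
In the last case we say that $T$ \emph{requires} $p$. The \emph{type graph} of
$\Sbold$ has an arc from $T$ to $S$ whenever $\delta(T,p)=S^\mu$ for some $p$ and
$\mu$. The schema is \emph{non-recursive} if its type graph is acyclic.

\section{Constructive Relational to RDF Data Exchange}
\label{sec:data-exchange}
An \emph{IRI constructor} maps tuples of literal constants, of a fixed length, to
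IRIs. A \emph{full st-tgd} is a rule $\varphi\Rightarrow\psi$. Its body $\varphi$
is a conjunction of source atoms. Its head $\psi$ is a conjunction of atoms
$T(s)$ and $\Triple(s,p,s')$, where $p$ is a predicate and the terms $s,s'$ are
variables of $\varphi$, literal constants, or constructors applied to these.

\begin{definition}
  A \emph{constructive setting} $\E$ consists of a relational schema, a shape
  schema, IRI constructors with pairwise disjoint ranges, and finitely many full
  st-tgds. A \emph{solution} for an instance $I$ is a valid typed graph that
  satisfies the st-tgds together with $I$. The setting is \emph{consistent} if
  each consistent instance has a solution.
\end{definition}

Injectivity of the constructors is not part of this definition. It is used
tacitly in \cite[Proposition~1]{BSL20}, where equal IRIs are taken to have equal
arguments. We assume it explicitly for the coNP upper bound. Our lower bounds use
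a single unary injective constructor $f$, such as that of
Section~\ref{sec:example}, so they hold with or without the assumption.

A \emph{firing} is an st-tgd whose variables have been replaced by literal
constants. It is a firing \emph{in $I$} if its body is contained in $I$. The
\emph{core pre-solution} $J_0$ of $I$ is the closure under the \TP{} rules of the
heads of all firings in $I$. It contains no nulls, and every solution for $I$
contains it.

\section{Consistency}
\label{sec:consistency}
We first describe the two obstacles to the existence of a solution. We then show
that, with recursion, each of them makes consistency hard. Finally we prove the
corrected theorem.

\subsection{Conflicts}
\label{sec:conflicts}
For $X\subseteq\Tcal\cup\{\Literal\}$, there is a \emph{step} $X\step{p}Y$ if
some type in $X$ requires $p$ and
\[
  Y=\{S\mid\delta(T,p)=S^\mu\text{ for some $T\in X$ and some $\mu$}\}.
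\]
Note that $Y$ is nonempty. A set is \emph{mixed} if it contains both $\Literal$
and a member of $\Tcal$.

\begin{definition}[Conflict]
  A set of facts $G$ has a \emph{value conflict} if it violates a \PF{} rule. It
  has a \emph{node kind conflict} if it contains an ill-kinded fact, or if a
  sequence of steps leads from some set $\types_G(n)$ to a mixed set.
\end{definition}

The next observation serves for both consistency and query answering.

\begin{lemma}
  \label{lem:step}
  Let $J$ be a valid typed graph.
  \begin{enumerate}
  \item If $X\subseteq\types_J(m)$ and $X\step{p}Y$, then $m$ has a
    $p$-successor $m'$ in $J$ with $Y\subseteq\types_J(m')$.
  \item No subset of $J$ has a conflict.
  \end{enumerate}
\end{lemma}

When $J_0$ has no conflict, we complete it as in~\cite{BSL20}, with one null for
each set of types. For every nonempty set $Y$ that is not mixed, fix a null
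$\bot_Y$, which is literal exactly when $Y=\{\Literal\}$. Start from $J_0$ and
repeat the following for as long as possible:
\begin{quote}
  if $\types(n)\step{p}Y$ and $n$ has no $p$-successor, add the \emph{new edge}
  $\Triple(n,p,\bot_Y)$ and the facts $S(\bot_Y)$ for all $S\in Y$.
\end{quote}
We call the result the \emph{completion} $\U$. It yields the following variant of
\cite[Theorem~2]{BSL20}.

\begin{theorem}[Existence of solutions]
  \label{thm:solutions}
  In a constructive setting, an instance has a solution if and only if its core
  pre-solution has no conflict. In that case $\U$ is a solution.
\end{theorem}

\subsection{Value Consistency}
\label{sec:value}
An instance of Post's correspondence problem is a list $P$ of pairs $(u_i,v_i)$
of nonempty words over $\{0,1\}$. A \emph{match} is a sequence $i_1,\dots,i_k$
with $k\geq1$ and $u_{i_k}\cdots u_{i_1}=v_{i_k}\cdots v_{i_1}$. The existence of
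a match is undecidable~\cite{Post46}. We may assume that all words of $P$ end in
$1$, since replacing each letter $a$ by $a1$ does not change the matches.

We define a setting $\E_P$. Its source relations are
\[
  \Cell(\underline{x},z,y)\qquad\text{and}\qquad\Pair(\underline{c},z_0,z_1,x,y).
\]
A $\Cell$ fact is a cell of a linked list, with address $x$, content $z$, and
next address $y$. A $\Pair$ fact stores two values that stand for the letters $0$
and $1$, and the addresses of two lists. The shape schema is
\[
  \delta(\Start,p)=\Run^{\MANY},\qquad
  \delta(\Run,p)=\Run^{\MANY},\qquad
  \delta(\Run,q)=\Literal^{\MAYBE}.
\]
For a nonempty binary word $w=a_1\cdots a_l$, let $w[x',x]$ abbreviate
\[
  \Cell(x',z_{a_1},d_1)\land\Cell(d_1,z_{a_2},d_2)\land\dots\land
  \Cell(d_{l-1},z_{a_l},x),
\]
with fresh variables $d_j$ at each use. It says that the list at $x'$ is $w$
followed by the list at $x$. The st-tgds are the following, with one copy
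of~\eqref{eq:next} for each pair of $P$:
\begin{align}
  \Pair(c,z_0,z_1,x,x)\land\Cell(x,z_0,x)&\Rightarrow\Start(f(c)),
  \label{eq:start}\\[4pt]
  \Pair(c,z_0,z_1,x,y)\land\Pair(c',z_0,z_1,x',y')&\notag\\
  {}\land u_i[x',x]\land v_i[y',y]&\Rightarrow\Triple(f(c),p,f(c')),
  \label{eq:next}\\[4pt]
  \Pair(c,z_0,z_1,x,x)&\Rightarrow\Triple(f(c),q,z_0)\notag\\
  &\quad{}\land\Triple(f(c),q,z_1).\label{eq:test}
\end{align}
Rule~\eqref{eq:start} starts with two equal lists. Rule~\eqref{eq:next} prepends
$u_i$ to one and $v_i$ to the other. Rule~\eqref{eq:test} causes a conflict if
the two addresses become equal again and $z_0\neq z_1$.

\begin{theorem}[Undecidability of consistency]
  \label{thm:undecidable}
  $\E_P$ is inconsistent if and only if $P$ has a match. Hence consistency of
  constructive settings is undecidable, even for a fixed relational schema, a
  fixed recursive shape schema, and one fixed unary injective constructor.
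\end{theorem}

\subsection{Node Kind Consistency}
The coNP bound fails for a second, independent reason (unless NP equals PSPACE).
The test for node kinds in \cite[Appendix~A.1]{BSL20} follows only constraints of
multiplicity $\ONE$ or $\PLUS$. However, an edge required by one type of a node
is also subject to the optional constraints of its other types. This allows many
automata to run in parallel.

\begin{proposition}
  \label{prop:pspace}
  With recursive shape schemas, consistency of constructive settings is
  PSPACE-hard even for one unary source relation, no functional dependencies, and
  one unary injective constructor.
\end{proposition}

\subsection{Non-Recursive Shape Schemas}
Both reductions use long paths in the type graph. Without recursion, a type
travels along at most $|\Tcal|$ edges. A conflict is then caused by polynomially
many firings. Their bodies form a subset of the source instance, so they satisfy
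its functional dependencies automatically.

\begin{theorem}[Complexity of consistency]
  \label{thm:conp}
  Consistency of constructive settings with a non-recursive shape schema and
  injective constructors is coNP-complete.
\end{theorem}

No bound is placed on the arities of relations or constructors, and the
functional dependencies are arbitrary. The lower bound is due to~\cite{BSL20},
whose reduction already lies in this class. We include a variant with one
relation and one constructor.

\section{Certain Query Answering}
\label{sec:query-answering}
In this section the setting is any constructive setting. Its schema may be
recursive and its constructors need not be injective. An answer to a query is
\emph{certain} for $I$ if it is returned in every solution for $I$.

\paragraph{Nested regular expressions}
\emph{Forward nested regular expressions} (forward NREs), the inverse-free
fragment of the language of~\cite{PAG10}, are given by
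\[
  E::=\epsilon\mid p\mid\Box\mid\langle\ell\rangle\mid[E]\mid E^*\mid
  E\cdot E\mid E+E.
\]
Each defines a binary relation $\sem{E}_G$ on the nodes of a graph $G$. Here
$\epsilon$ is the identity, $p$ follows a $p$-edge, and $\Box$ follows any edge.
The test $\langle\ell\rangle$ is the identity restricted to the constant $\ell$,
and $[E]$ is the identity restricted to the domain of $\sem{E}_G$. The remaining
operators are reflexive transitive closure, composition, and union. As a Boolean
query, $E$ is true in $G$ if $\sem{E}_G\neq\emptyset$.

\subsection{Universal simulation solution}
A \emph{simulation} of $G$ by $H$ is a relation $R$ between their nodes such that
each $(n,m)\in R$ satisfies three conditions:
\begin{enumerate}
\item $n$ and $m$ have the same kind;
\item if $n$ is a constant, then $m=n$;
\item for every $p$-successor $n'$ of $n$ there is a $p$-successor $m'$ of $m$
  with $(n',m')\in R$.
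\end{enumerate}
Simulations are closed under union and composition. We say that $G$ is
\emph{simulated} by $H$ if some simulation covers all nodes of $G$. A
\emph{universal simulation solution} for $I$ is a solution that is simulated by
every solution for $I$.

The proof in~\cite{BSL20} that the completion is universal uses a three-part
induction over paths. Lemma~\ref{lem:step} makes this unnecessary, because
inclusion of type sets is already a simulation.

\begin{theorem}
  \label{thm:universal}
  Let $I$ have a solution in a constructive setting.
  \begin{enumerate}
  \item The completion $\U$ is a universal simulation solution for $I$.
  \item Merging the nulls of $\U$ that simulate each other gives a universal
    simulation solution $\U_0$ with the fewest nodes and the fewest edges.
  \end{enumerate}
  Both graphs can be computed from $J_0$ in time polynomial in $|J_0|$,
  $|\Sbold|$, and $2^{|\Tcal|}$.
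\end{theorem}

\subsection{Complexity}
By part~1, a Boolean query that is preserved under simulation is certainly true
exactly when it is true in $\U$. Forward NREs are such queries. Part~2 is not
needed for this.

\begin{theorem}
  \label{thm:nre}
  Let $I$ have a solution in a constructive setting, and let $E$ be a forward
  NRE. Then $E$ is certainly true if and only if $\sem{E}_\U\neq\emptyset$, and a
  pair of constants is a certain answer if and only if it lies in $\sem{E}_\U$.
  For a fixed setting with polynomial-time computable constructors, both
  conditions can be checked in time polynomial in $|I|$ and $|E|$.
\end{theorem}

\section{Related Work}
\label{sec:related}
The closest work is~\cite{BSL20}; all our references to its statements are to the
arXiv version. From it we take the framework, the core pre-solution, the
distinction between values and node kinds, the completion by sets of types,
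universal simulation solutions and their minimization by a quotient, and the idea
of the reduction from SAT. The framework is also the subject of Lozano's
thesis~\cite{Lozano20}. We know of no earlier correction of the coNP claim.

The same authors had earlier shown that consistency is decidable for
\emph{fully-typed} settings~\cite{BLS18}, in which the st-tgds state all types
explicitly. Our reduction depends on type propagation and does not affect that
result. Its shape schema has no required edges, so it is \emph{weakly-recursive}
in the sense of~\cite{BLS18}; weak recursion therefore does not restore
decidability. Boneva et al.~\cite{BGHMS23} prove decidability of type checking
for a class of graph transformations, where nodes have a single label and
constructors are explicitly assumed injective.

It is an old observation that recursion and functional dependencies together
cause undecidability. Abiteboul and Hull~\cite{AH88} proved this for the question
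whether functional dependencies on the input of a Datalog program imply one on
its output. The pattern of our reduction, with two registers that accumulate the
two sides of a match followed by an equality test, is also known from the
analysis of Herbrand equalities~\cite{MRS05}. Our point is that the unary \TP{}
rules suffice to run it, since a source key lets one node stand for a tuple of
registers. The upper bound is a small-counterexample argument of the kind
familiar from dependencies in views~\cite{KP82}. The interaction of required
edges with constraints on all successors, used in Proposition~\ref{prop:pspace},
is a known source of hardness in description logics; see Calvanese's analysis of
cyclic and acyclic schemas~\cite{Calvanese96}.

\section{Conclusion and Future Work}
\label{sec:future}
Consistency of constructive relational to RDF data exchange is undecidable, so
the coNP-completeness theorem of~\cite{BSL20} cannot be proved in its stated
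generality. It holds, with a short proof, for non-recursive shape schemas and
injective constructors. The results on universal simulation solutions and forward
NREs need neither restriction.

We have not determined the exact boundary of decidability. It would be useful to
find a decidable class that contains both the fully-typed and the non-recursive
settings and also admits recursive type propagation along simple mapping rules.

\begin{thebibliography}{99}
\bibitem{AH88} S.~Abiteboul and R.~Hull. Data functions, Datalog and negation.
  In \emph{SIGMOD}, 1988.
\bibitem{BGHMS23} I.~Boneva, B.~Groz, J.~Hidders, F.~Murlak, and S.~Staworko.
  Static analysis of graph database transformations. In \emph{PODS}, 2023.
  arXiv:2304.05070.
\bibitem{BLS18} I.~Boneva, J.~Lozano, and S.~Staworko. Relational to RDF data
  exchange in presence of a shape expression schema. In \emph{AMW}, 2018.
  arXiv:1804.11052.
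\bibitem{BSL20} I.~Boneva, S.~Staworko, and J.~Lozano. Consistency and certain
  answers in relational to RDF data exchange with shape constraints.
  arXiv:2003.13831, 2020.
\bibitem{Calvanese96} D.~Calvanese. Reasoning with inclusion axioms in
  description logics: algorithms and complexity. In \emph{ECAI}, 1996.
\bibitem{KP82} A.~Klug and R.~Price. Determining view dependencies using
  tableaux. \emph{ACM Transactions on Database Systems}, 7(3), 1982.
\bibitem{Kozen77} D.~Kozen. Lower bounds for natural proof systems. In
  \emph{FOCS}, 1977.
\bibitem{Lozano20} J.~M. Lozano Aparicio. \emph{Data Exchange from Relational
  Databases to RDF with Target Shape Schemas}. PhD thesis, Universit\'e de Lille,
  2020.
\bibitem{MRS05} M.~M\"uller-Olm, O.~R\"uthing, and H.~Seidl. Checking Herbrand
  equalities and beyond. In \emph{VMCAI}, 2005.
\bibitem{PAG10} J.~P\'erez, M.~Arenas, and C.~Gutierrez. nSPARQL: a navigational
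  language for RDF. \emph{Journal of Web Semantics}, 8(4), 2010.
\bibitem{Post46} E.~L. Post. A variant of a recursively unsolvable problem.
  \emph{Bulletin of the American Mathematical Society}, 52, 1946.
\end{thebibliography}

\appendix
\section{Omitted Proofs}

\subsection{Proofs for Section~\ref{sec:consistency} (Consistency)}

\subsubsection{Proof of Lemma~\ref{lem:step}}
For part~1, a \PE{} rule provides $m'$ and the \TP{} rules give it every type in
$Y$.

For part~2, let $G\subseteq J$. A \PF{} violation or an ill-kinded fact in $G$
would also be one in $J$. If steps lead from $\types_G(n)\subseteq\types_J(n)$ to
a mixed set, then repeated use of part~1 gives a node of $J$ that carries both
$\Literal$ and a type of $\Tcal$. One of these two facts is ill-kinded, which is
impossible. \qed

\subsubsection{Proof of Theorem~\ref{thm:solutions}}
A solution contains $J_0$, so if one exists then $J_0$ has no conflict by
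Lemma~\ref{lem:step}.

Conversely, let $J_0$ have no conflict. During the construction of $\U$, the
nodes of $J_0$ keep their type sets, and the type set of $\bot_Y$ is exactly $Y$.
Every set $Y$ that arises is thus reached by steps from some $\types_{J_0}(n)$.
So it is not mixed, and $\bot_Y$ is defined and has the right kind. The source of
a new edge has a type in $\Tcal$ and is therefore non-literal. There are at most
$2^{|\Tcal|}$ nulls, and each node receives at most one new edge per predicate of
$\Sbold$. Hence the construction stops with a typed graph.

This graph satisfies the st-tgds because it contains $J_0$. It satisfies \PE{}
because the construction has stopped. It satisfies \TP{} on old edges because
$J_0$ does, and on new edges by the definition of a step. It satisfies \PF{}
because the $p$-edges leaving a node are either those of $J_0$ or a single new
edge. \qed

\subsubsection{Proof of Theorem~\ref{thm:undecidable}}
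\paragraph{From a match to a conflict}
Let $i_1,\dots,i_k$ be a match. For $0\leq j\leq k$ put
$x_j=u_{i_j}\cdots u_{i_1}$ and $y_j=v_{i_j}\cdots v_{i_1}$. These are suffixes
of the word $w=x_k=y_k$, and $x_0=y_0=\varepsilon$. Take distinct literal
constants $b_0,b_1,c_0,\dots,c_k$, and $\hat s$ for each suffix $s$ of $w$. Let
$I$ consist of
\begin{align*}
  &\Cell(\hat\varepsilon,b_0,\hat\varepsilon),\\
  &\Cell(\widehat{as},b_a,\hat s)
    &&\text{for each suffix $as$ of $w$ with $a\in\{0,1\}$},\\
  &\Pair(c_j,b_0,b_1,\hat x_j,\hat y_j)&&\text{for }0\leq j\leq k.
\end{align*}
Both keys hold. Rule~\eqref{eq:start} yields $\Start(f(c_0))$, and
rule~\eqref{eq:next} yields a $p$-edge from $f(c_{j-1})$ to $f(c_j)$ for
$1\leq j\leq k$. Since $k\geq1$, we get $\Run(f(c_k))\in J_0$. Since $x_k=y_k$,
rule~\eqref{eq:test} gives $f(c_k)$ the two $q$-successors $b_0$ and $b_1$. This
is a value conflict, so $I$ has no solution.

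\paragraph{From a conflict to a match}
Let $I$ be consistent and have no solution. No type requires a predicate, and no
fact of $J_0$ is ill-kinded, since $p$-edges join IRIs and $q$-edges lead from
IRIs to literals. By Theorem~\ref{thm:solutions}, some node $f(c)$ of type $\Run$
therefore has two distinct $q$-successors.

As $f$ is injective and the first attribute of $\Pair$ is a key, each IRI node of
$J_0$ corresponds to exactly one $\Pair$ fact. By~\eqref{eq:test}, the fact for
$f(c)$ has the form $\Pair(c,b_0,b_1,x,x)$ with $b_0\neq b_1$.

The type $\Run$ arises only by propagation. So there is a path of $p$-edges
through nodes $f(c_0),\dots,f(c_k)$ with $k\geq1$, $c_k=c$, and
$\Start(f(c_0))\in J_0$. Let its $j$th edge come from the copy of~\eqref{eq:next}
for the pair $i_j$. That rule preserves the second and third attributes, so the
fact for $f(c_j)$ has the form $\Pair(c_j,b_0,b_1,x_j,y_j)$. In particular
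$x_k=y_k$.

Say that a constant $d_0$ \emph{spells} an infinite binary word $a_1a_2\cdots$ if
there are constants $d_1,d_2,\dots$ with $\Cell(d_{l-1},b_{a_l},d_l)\in I$ for
all $l\geq1$. A constant spells at most one word, by the key of $\Cell$ and
because $b_0\neq b_1$.

By~\eqref{eq:start}, $x_0=y_0$ and this constant spells $0^\omega$.
By~\eqref{eq:next} and induction on $j$, the constant $x_j$ spells
$u_{i_j}\cdots u_{i_1}0^\omega$ and $y_j$ spells $v_{i_j}\cdots v_{i_1}0^\omega$.
From $x_k=y_k$ we obtain
\[
  u_{i_k}\cdots u_{i_1}0^\omega=v_{i_k}\cdots v_{i_1}0^\omega.
\]
All words of $P$ end in $1$. Cutting both sides after their last $1$ shows that
$i_1,\dots,i_k$ is a match. \qed

\subsubsection{Proof of Proposition~\ref{prop:pspace}}
It is PSPACE-hard to decide whether complete deterministic finite automata
$A_1,\dots,A_n$ over an alphabet $\Gamma$ accept a common word~\cite{Kozen77}.
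Assume that $n\geq2$ and that the state sets are disjoint, and let $s_i$ be the
initial state of $A_i$.

The types are the states and symbols $W_{i,j}$ for $1\leq i,j\leq n$. The
predicates are the letters of $\Gamma$ and new symbols $e_1,\dots,e_n,r$. Let
$\mu_{ij}$ be $\ONE$ if $i=j$ and $\MANY$ otherwise. Put
\begin{align*}
  \delta(s,a)&=(s')^{\ONE}&&\text{for each transition $(s,a,s')$},\\
  \delta(s,e_1)&=W_{i,1}^{\mu_{i1}}&&\text{for each accepting state $s$ of $A_i$},\\
  \delta(W_{i,j-1},e_j)&=W_{i,j}^{\mu_{ij}}&&\text{for all $i$ and }2\leq j\leq n,
\end{align*}
and finally $\delta(W_{1,n},r)=\Literal^{\ONE}$ and
$\delta(W_{2,n},r)=W_{2,n}^{\ONE}$. The only st-tgd is
$R(x)\Rightarrow s_1(f(x))\land\dots\land s_n(f(x))$.

A core pre-solution has no edges, and all its nodes are IRIs with the type set
$X_0=\{s_1,\dots,s_n\}$. By Theorem~\ref{thm:solutions}, the setting is
inconsistent exactly when steps lead from $X_0$ to a mixed set. Tracing
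$\Literal$ backwards through $\delta$ shows that such steps must be labeled
$w\,e_1\cdots e_n\,r$ for some $w\in\Gamma^*$.

The steps along $w$ always exist, and they lead to the set of states reached by
the automata on $w$. The predicate $e_1$ is required only by the accepting states
of $A_1$, and $e_j$ for $j\geq2$ only by $W_{j,j-1}$. So, once the preceding
steps have been taken, the step $e_j$ exists exactly when $A_j$ accepts $w$. If
all automata accept $w$, the final step $r$ gives the mixed set
$\{\Literal,W_{2,n}\}$. The setting is thus inconsistent exactly when a common
word exists, and PSPACE is closed under complement. \qed

\subsubsection{Proof of Theorem~\ref{thm:conp}}
\paragraph{Upper bound}
Let $t=|\Tcal|$. Every path in the type graph has at most $t$ arcs. The following
nondeterministic algorithm recognizes inconsistency.
\begin{enumerate}
\item Guess at most $(t+1)(t+3)$ firings.
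\item Check that the union $I'$ of their bodies is consistent.
\item Compute the \TP{} closure $G$ of their heads. Guess a conflict of $G$ that
  uses at most $t$ steps, and check it.
\end{enumerate}
If the algorithm accepts, then $I'$ has no solution, because a solution would
contain $G$, contrary to Lemma~\ref{lem:step}.

Conversely, let $I$ be consistent and have no solution. By
Theorem~\ref{thm:solutions}, $J_0$ has a conflict. It involves at most $t+3$
facts: three facts violating \PF{}, one ill-kinded fact, or the type facts of one
node. It uses at most $t$ steps, since tracing a member of the last set backwards
through the steps gives a path in the type graph.

An edge of $J_0$ comes from one firing. A type fact comes from one firing that
asserts a type, followed by propagation along at most $t$ edges. So at most $t+1$
firings in $I$ account for each fact of the conflict. Guess all these firings.
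Then $I'\subseteq I$ is consistent, and $G\subseteq J_0$ contains all facts of
the conflict, so it has the same conflict.

It remains to bound the running time. The constructors are injective and have
disjoint ranges, so two ground terms denote the same value only if they are
identical. The algorithm can therefore work with terms and never evaluate a
constructor. Its tests are invariant under injective renaming of the literal
constants, keeping those of $\E$ fixed. Hence the polynomially many constants in
the guess can be given short names, and all checks take polynomial time.

\paragraph{Lower bound}
Let $C_1\land\dots\land C_m$ be a CNF formula over $x_1,\dots,x_n$. Use one
source relation, and let $\rho$ be the atom
$R(\underline{c},z_0,z_1,x_1,\dots,x_n)$. The non-recursive shape schema is
\[
  \delta(T_{j-1},p_j)=T_j^{\MANY}\quad(1\leq j\leq m),\qquad
  \delta(T_m,q)=\Literal^{\MAYBE}.
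\]
The st-tgds are
\begin{align*}
  \rho&\Rightarrow T_0(f(c))\land\Triple(f(c),q,z_0)\land\Triple(f(c),q,z_1),\\
  \rho[x_i:=z_a]&\Rightarrow\Triple(f(c),p_j,f(c)),
\end{align*}
the second for all $i$, $j$, and $a\in\{0,1\}$ such that $C_j$ contains the
literal $x_i$ (if $a=1$) or $\lnot x_i$ (if $a=0$).

In a consistent instance, each fact $R(c,b_0,b_1,d_1,\dots,d_n)$ produces its own
node $f(c)$, and no edge joins two different such nodes. There are no node kind
conflicts. There is a value conflict at $f(c)$ exactly when $b_0\neq b_1$ and
$f(c)$ has all the loops $p_1,\dots,p_m$. In that case, making $x_i$ true exactly
when $d_i=b_1$ satisfies every clause. Conversely, a satisfying assignment
$(a_1,\dots,a_n)$ gives such a conflict for the instance
$\{R(c,0,1,a_1,\dots,a_n)\}$. By Theorem~\ref{thm:solutions}, the setting is
consistent exactly when the formula is unsatisfiable. \qed

\subsection{Proofs for Section~\ref{sec:query-answering} (Certain Query Answering)}

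\subsubsection{Proof of Theorem~\ref{thm:universal}}
\paragraph{Universality}
By Theorem~\ref{thm:solutions}, $\U$ is a solution. Let $J$ be any solution, and
relate the nodes of $\U$ to those of $J$ by
\[
  R=\{(n,n)\mid n\text{ is a node of }J_0\}\cup
    \{(\bot_Y,m)\mid Y\subseteq\types_J(m)\}.
\]
Since $J_0\subseteq J$, every $(n,m)\in R$ satisfies
$\types_\U(n)\subseteq\types_J(m)$. Related nodes have the same kind, because a
nonempty type set determines the kind. An edge of $J_0$ is matched by itself, and
a new edge is matched by part~1 of Lemma~\ref{lem:step}. So $R$ is a simulation.
It covers all nodes of $\U$, since each of them is reachable from a node of
$J_0$.

\paragraph{Minimality}
For nodes of the same or of different graphs, write $n\sim m$ if each simulates
the other. This is an equivalence relation, and it never relates a null to a
constant. It has the following property.
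\begin{quote}
  $(\ast)$ If $\Triple(n,p,n')$ is a new edge of $\U$ and $n\sim m$, then $m$ has
  a $p$-successor $m'$ with $n'\sim m'$.
\end{quote}
Indeed, some $p$-successor $m'$ of $m$ simulates $n'$. In turn, some
$p$-successor of $n$ simulates $m'$, and $n'$ is the only one.

Let $\U_0$ be obtained by merging equivalent nulls of $\U$ and uniting their type
sets, and let $[n]$ be the image of a node $n$. All edges leaving nulls are new.
So by $(\ast)$, the $p$-successors of $[n]$ are exactly the images of the
$p$-successors of $n$. It follows that $\{([n],n)\}$ is a simulation of $\U_0$ by
$\U$. It also follows that $\U_0$ is valid: each type of a merged node is a type
of one of its members, and the rules for that type carry over from that member.
As $J_0\subseteq\U_0$, the graph $\U_0$ is a universal simulation solution.

Now let $V$ be any universal simulation solution. Then $V$ and $\U$ are simulated
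by each other, so each node of $J_0$ in $\U$ is equivalent to the same constant
in $V$. Applying $(\ast)$ along new edges, we find for each node $[n]$ of $\U_0$
a node $g([n])$ of $V$ equivalent to $n$. By transitivity, $g$ is injective.

The graph $V$ contains all edges of $J_0$. Any other edge of $\U_0$ is determined
by its source $[n]$ and its predicate $p$, and by $(\ast)$ there is a $p$-edge of
$V$ leaving $g([n])$. This edge is not in $J_0$, because $g([n])$ is either a
null or a constant without $p$-successors in $J_0$. So $V$ has at least as many
nodes and at least as many edges as $\U_0$.

\paragraph{Running time}
The bound for $\U$ follows from the count in the proof of
Theorem~\ref{thm:solutions}. The greatest simulation of $\U$ by itself is found
in polynomial time by starting from all pairs of nodes and repeatedly deleting
pairs that violate the definition. \qed

\subsubsection{Proof of Theorem~\ref{thm:nre}}
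Let $R$ be a simulation of $G$ by $H$. We claim that if $(n,m)\in R$ and
$(n,n')\in\sem{E}_G$, then there is $m'$ with $(m,m')\in\sem{E}_H$ and
$(n',m')\in R$. We use induction on $E$. For $p$ and $\Box$, this is condition~3
of a simulation. For $\epsilon$, $\langle\ell\rangle$, and $[E']$, take $m'=m$,
using condition~2 for $\langle\ell\rangle$ and the induction hypothesis for
$[E']$. For a union, apply the hypothesis to the relevant operand. For a
concatenation or a star, apply it to each factor in turn.

By Theorem~\ref{thm:universal}, the claim applies to $G=\U$ and any solution $H$,
with a simulation that covers $\U$. So if $\sem{E}_\U$ is nonempty, then so is
$\sem{E}_H$. By condition~2, a pair of constants in $\sem{E}_\U$ also lies in
$\sem{E}_H$. The converse implications hold because $\U$ is itself a solution.

For a fixed setting there are polynomially many firings in $I$, so $J_0$ and $\U$
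are computed in polynomial time. The relation $\sem{E}_\U$ is then computed
bottom-up, with one polynomial-time operation on binary relations for each
subexpression of $E$. \qed

\end{document}
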